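\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,booktabs}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Npl}{N_{\mathrm{pl}}}
\newcommand{\Nfb}{N_{\mathrm{fb}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}

\title{\LARGE\bf How Many Mesh Intervals Does Covariance Steering Need?\\
A Sharp Log-Log Law for Adaptive Time Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine, up to an additive constant, how many zero-order-hold intervals chance-constrained covariance steering needs when the temporal mesh is a design variable.
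We treat nonlinear stochastic differential equations in controller form, with additive and multiplicative diffusion of small intensity $\eps$.
The input constraint puts a floor under the terminal covariance, even for continuous-time feedback.
If the time dilation is confined to a box, reaching a large fixed multiple of the floor takes at least order $\eps^{-2}$ intervals.
If it is free, the minimum is $\log\log(1/\eps)/\log\lambda_\nu+O(1)$, where $\nu$ is the controllability index and $\lambda_\nu^{-1}+\dots+\lambda_\nu^{-\nu}=\nu-\frac12$.
An explicit mesh with memoryless affine feedback attains this count.
We also ask whether feedback on the time dilation helps.
For a double integrator with drag and velocity-dependent diffusion, it raises the base from $(1+\sqrt7)/3$ to exactly $4/3$ in one space dimension, and saves only $O(1)$ intervals in two or more.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
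\section{INTRODUCTION}
Covariance steering (CS) designs a feedback policy that brings the mean and covariance of a stochastic system to prescribed terminal values, often under chance constraints \cite{Okamoto,Ridderhof}. In computations the input is held constant on each interval of a mesh. Pilipovsky \cite{Pilipovsky} recently made this mesh part of the design, by attaching a time-dilation variable $\sigma_k$ to each interval and optimizing it together with the policy. The number of intervals remains an input to that method. It fixes the size of every semidefinite subproblem, and it is also the number of measurements and actuator updates. We ask how small it can be.

Existing CS theory addresses neighboring questions. Reachable covariances without input constraints are studied in \cite{LiuTsiotras}, and the optimal final time under continuous feedback in \cite{Selim}. Kumagai and Oguri \cite{Kumagai} reduce the number of active feedback steps on a fixed grid by a reweighting heuristic. The timing of impulsive corrections is a classical topic in guidance \cite{Stern}. The sharp results on free meshes that we know of in optimal control are deterministic. Bini and Buttazzo \cite{Bini} found the optimal sampling density for first-order linear-quadratic regulation, and Colombo, Ibeas and Balaguer \cite{Colombo} did so for smooth optima of multivariable bilinear problems. There, optimizing the mesh improves the constant in an excess cost of order $N^{-2}$.

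The closest precedents for our result are in sequential statistics. In Bartroff's multistage sampling of a Brownian motion \cite{Bartroff}, each stage is roughly the square root of the one before. A related recursion explains why $\log\log T$ batches suffice in bandit problems \cite{Perchet}, and why data-dependent batch sizes gain little \cite{Gao}. For a single integrator our mesh is this square-root schedule, and we claim no novelty for that mechanism. Higher-order systems behave differently. One held input cannot cancel a position error and a velocity error together, so the corrections of successive disturbances overlap. To our knowledge, the resulting number of intervals was not known even for the linear double integrator.

\subsection*{Contributions}
Let $\eps$ be the noise intensity and $\nu$ the controllability index.
\begin{enumerate}
\item We identify, up to constants in the semidefinite order, the smallest terminal covariance compatible with an input chance constraint (Theorems~\ref{thm:floor} and~\ref{thm:planned}).
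\item We find, up to $O(1)$, the number of intervals needed to come within a factor $\kappa$ of it, uniformly in $\eps$ and $\kappa$ (Theorem~\ref{thm:planned}). The lower bound covers all causal policies and the upper bound uses affine ones. Both hold for the nonlinear dynamics themselves.
\item We show that a state-dependent mesh obeys a log-log lower bound as well, and find its exact constant for all fully actuated second-order systems of our class (Theorem~\ref{thm:feedback}).
\end{enumerate}

\section{NOTATION}
We work on a filtered probability space satisfying the usual conditions, with a standard Brownian motion $w$. We write $|\cdot|$ for the Euclidean norm, or the length of an interval, and $\|\cdot\|_p$ for the $L^p(\P)$ norm. The oscillation of a path $Q$ on an interval $J$ is $\osc_JQ$. Constants $c,C>0$, and those implied by $O(\cdot)$, may change from line to line. Unless indicated by a subscript, they depend only on the problem data, and not on $\eps$, $\kappa$, the policy or a running index. The symbol $o(1)$ refers to $\eps\to0$, with the same uniformity.

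%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM STATEMENT}
Let $(A,B)$ be the Brunovsk\'y pair \cite{Brunovsky} of $m$ chains of integrators. A coordinate of $x\in\R^n$ has \emph{depth} $r$ if $r$ integrations separate it from its input. Thus $B$ feeds each input to depth one of its chain, and $A$ feeds depth $r$ to depth $r+1$. Let $\nu$ be the largest chain length and $m_*$ the number of chains of that length. Let $D_h$ be the diagonal matrix that multiplies every coordinate of depth $r$ by $h^r$. The dynamics are
\begin{equation}\label{eq:sde}
\d x_t=\big(Ax_t+Bf(x_t,u_t)\big)\,\d t+\eps\,Bg(x_t,u_t)\,\d w_t,
\qquad x_0\sim\mathcal N(\mu_i,\eps^2\Sigma_i),\quad \mu_i\ne0 .
\end{equation}
The target is the origin, and $\cX$ and $\cU$ are the admissible state and input sets.

\begin{assum}\label{assum}
The following hold throughout.
\begin{enumerate}
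\item[(i)] For some $q\ge0$ and all $R\ge1$, the maps $f$ and $g$ are $CR^q$-Lipschitz on the ball of radius $R$. Moreover, $x^\intercal Bf(x,u)\le C(1+|x|^2+|u|^2)$ and $|g(x,u)|\le C(1+|x|+|u|)$.
\item[(ii)] $f(0,u)=u$ for all $u$. The set $\cU$ is a compact neighborhood of $0$, and $g(0,u)g(0,u)^\intercal\succ0$ for $u\in\cU$.
\item[(iii)] Some $\cU$-valued step function, the \emph{nominal input}, steers the noiseless system from $\mu_i$ to $0$ in a time $T$, within the interior of $\cX$.
\end{enumerate}
\end{assum}

Every controllable linear system with independent inputs and noise entering through the inputs has the form \eqref{eq:sde} in suitable state and input coordinates. So does the nonlinear example of \cite{Pilipovsky}; see Section~\ref{sec:example}. Given $\Delta_x,\Delta_u\in(0,\frac12]$, we require
\begin{gather}
\P(x_t\in\cX\ \ \forall t\le t_f)\ge1-\Delta_x,\qquad
\P(u_t\in\cU\ \ \forall t<t_f)\ge1-\Delta_u,\label{eq:cc}\\
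\E x_{t_f}=0,\qquad \Cov(x_{t_f})\preceq\kappa\,\Sigma_\eps,
\qquad\text{where }\Sigma_\eps\coloneqq D_{\eps^2}^2 .\label{eq:term}
\end{gather}
Theorem~\ref{thm:floor} explains the choice of $\Sigma_\eps$.

An \emph{$N$-interval policy} consists of finite stopping times $0=t_0\le\dots\le t_N=t_f$ and an input that is constant on each $[t_k,t_{k+1})$. Both this constant and $t_{k+1}$ must be $\mathcal F_{t_k}$-measurable. The mesh is \emph{planned} if the $t_k$ are deterministic. This is the setting of \cite{Pilipovsky}, where $t_{k+1}-t_k=\sigma_k\Delta\tau_k$ and the row of the feedback gain belonging to $\sigma_k$ is set to zero. Otherwise we speak of a \emph{feedback mesh}.

\begin{problem}[Fewest intervals]
Find the least $N$ for which an $N$-interval policy satisfies \eqref{eq:cc}--\eqref{eq:term}. We denote it by $\Npl(\eps,\kappa)$ if the mesh must be planned, and by $\Nfb(\eps,\kappa)$ if feedback meshes are allowed.
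\end{problem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM REFORMULATION}
We first rescale the problem so that the noise has unit intensity. We then write the sampled dynamics as integrator chains with disturbances at the nodes, and compute the input needed to remove one disturbance.

\subsection{Time Scaling}
Over a time $t$, a bounded input moves a depth-one coordinate by order $t$, and the noise moves it by order $\eps\sqrt t$. The two balance at $t=\eps^2$. Accordingly, put $s=t/\eps^2$, $s_f=t_f/\eps^2$ and $z=D_{\eps^2}^{-1}x$. Writing $w$ also for the rescaled Brownian motion, we have
\begin{equation}\label{eq:scaled}
\d z_s=\big(Az_s+Bf(x_s,u_s)\big)\,\d s+Bg(x_s,u_s)\,\d w_s,\qquad |x_s|\le\eps^2|z_s|.
\end{equation}
The covariance constraint becomes $\Cov(z_{s_f})\preceq\kappa I$. From now on, times and lengths are in scaled units unless they are called physical.

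\begin{thm}[Covariance floor]\label{thm:floor}
There is $c>0$ such that the following holds for small $\eps$. Let $x$ solve \eqref{eq:sde} up to a deterministic time $t_f$, under any progressively measurable input satisfying \eqref{eq:cc}. If $\E x_{t_f}=0$ and $\Cov(x_{t_f})\preceq\eps^3I$, then $\Cov(x_{t_f})\succeq c\,\Sigma_\eps$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:floor}.
\end{proof}
The hypothesis on the covariance follows from \eqref{eq:term} whenever $\kappa\le1/\eps$. Up to a constant, $\kappa$ therefore bounds the loss against continuous-time feedback in every direction at once.

\subsection{Discretization}
On any interval $J=[s',s'']$, equation \eqref{eq:scaled} gives exactly
\begin{equation}\label{eq:step}
z_{s''}=e^{A|J|}z_{s'}+\int_Je^{A(s''-s)}Bu_s\,\d s+\xi(J),\qquad
\xi(J)\coloneqq\int_Je^{A(s''-s)}B\big[(f-u)\,\d s+g\,\d w\big].
\end{equation}
We will often use the identities $D_h^{-1}e^{Ahs}=e^{As}D_h^{-1}$ and $D_h^{-1}B=B/h$. The Burkholder--Davis--Gundy inequality for continuous martingales holds with constant $C\sqrt p$ for $p\ge2$ \cite{CarlenKree}. It follows that
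\begin{equation}\label{eq:bdg}
\Big\|D_h^{-1}\int_Je^{A(s''-s)}B\,(\phi\,\d s+\psi\,\d w)\Big\|_p\le C\Big(\bar\phi+\sqrt{p/h}\,\|\bar\psi\|_p\Big).
\end{equation}
Here $|J|\le Ch$, the adapted integrands satisfy $|\phi|\le\bar\phi$ and $|\psi|\le\bar\psi$, the bound $\bar\phi$ is deterministic, and $s''$ and $\bar\psi$ are known at the stopping time $s'$.

\subsection{Policy Parameterization}
Consider one chain of length $k$ of the system $\dot y=Ay+Bu$, and write $y_{[r]}$ for the coordinate of depth $r$. An input on $[0,S]$ steers $y$ to zero exactly when $y=-\int_0^Se^{-As}Bu_s\,\d s$. This is the classical moment condition
\begin{equation}\label{eq:moment}
\int_0^SP'(s)\,u_s\,\d s=\langle y,P\rangle\coloneqq\sum_{r=1}^k(-1)^rP^{(r)}(0)\,y_{[r]}
\qquad\text{for all polynomials $P$ of degree at most $k$.}
\end{equation}

\begin{lem}[Deadbeat input on a graded mesh]\label{lem:deadbeat}
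Let $h\ge\ell_1\ge\dots\ge\ell_k>0$. There are unique values $v_1,\dots,v_k$ that steer $y$ to zero when held on successive intervals of lengths $\ell_1,\dots,\ell_k$. If $y_i$ is the state at the start of the $i$th interval, then
\[
|v_i|+|D_{\ell_i}^{-1}y_i|\le C\,\frac{h^k}{\ell_1\ell_2\cdots\ell_k}\,|D_h^{-1}y| .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

We use the standard \emph{receding deadbeat law}: at each node, and for each chain, compute $v_1,\dots,v_k$ for the next $k$ intervals and apply $v_1$. This law is linear and memoryless. By uniqueness, its undisturbed closed loop follows the first plan. Each disturbance is therefore removed within $\nu$ intervals.

The lemma suggests the answer to our problem. An interval of length $h$ leaves an error of order $h^{\nu-1/2}$ at depth $\nu$. Removing it with a bounded input calls for
\begin{equation}\label{eq:balance}
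\ell_1\ell_2\cdots\ell_\nu\ \ge\ c\,h^{\nu-1/2}.
\end{equation}
This is a linear recurrence for the logarithms of the lengths. Its growth rate is the unique $\lambda_\nu>1$ such that
\begin{equation}\label{eq:lambda}
\boxed{\ \lambda_\nu^{-1}+\lambda_\nu^{-2}+\dots+\lambda_\nu^{-\nu}=\nu-\tfrac12 .\ }
\end{equation}
Equations of this type also give the convergence orders of root-finding methods with memory \cite{Traub}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{OPTIMAL MESH DESIGN}
All statements below hold for $\eps\le\eps_0$ and $\kappa_0\le\kappa\le1/\eps$, where $\eps_0>0$ is small, $\kappa_0$ is large, and both depend only on the problem data. Set
\[
\Lambda\coloneqq\log\log(1/\eps)-\log\log\kappa\ \ge0 .
\]

\subsection{Planned Meshes}
\begin{thm}[Number of intervals]\label{thm:planned}
We have
\[
\Npl(\eps,\kappa)=\frac{\Lambda}{\log\lambda_\nu}+O(1).
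\]
This count is attained by memoryless affine feedback with $t_f=T+o(1)$. In contrast, fix $\kappa$, and suppose that the longest interval of a planned mesh is at most $R$ times the shortest. Then, for small $\eps$, \eqref{eq:cc}--\eqref{eq:term} force $N\ge c_\kappa/(R\eps^2)$.
\end{thm}
\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:upper}.
\end{proof}

We now describe the mesh. To cover feedback meshes later, we allow two choices of a rate $\lambda$ and delays $d_1,\dots,d_\nu$:
\[
\text{(I)}\quad \lambda=\lambda_\nu,\ \ d_r=r;\qquad\qquad
\text{(II)}\quad \lambda=\frac{2\nu}{2\nu-1},\ \ d_r=1 .
\]
In both cases $\sum_r\lambda^{-d_r}=\nu-\frac12$. Put
\[
\alpha=\frac1{4\nu},\qquad \gamma=\frac{\alpha}{4\max\{\nu^2,q+1\}},\qquad H=\kappa^\gamma,\qquad \rho=\eps^{\alpha/2}.
\]
Let $b_j=\log H$ for $j\le0$, and define
\begin{equation}\label{eq:mesh}
b_j=\min\big\{\lambda b_{j-1},\ b_{j-1}+\gamma\log(1/\eps)\big\}\quad(j\ge1),\qquad h_j=4^jHe^{b_j}\quad(j\in\mathbb Z).
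\end{equation}
Let $M$ be the largest index with $\eps^2h_M\le\eps^\alpha$. The factor $4^j$ makes the risks summable. The second entry of the minimum controls the nonlinear terms, and is active for only $O(1)$ indices $j\le M$.

\begin{lem}[Mesh estimates]\label{lem:mesh}
Let $G_j=\prod_{r=1}^\nu(h_j/h_{j-d_r})$ and $\eta_j=2^{-j}H^{-1/2}$. Then $1\le M\le\Lambda/\log\lambda+C$, and
\[
G_j\big(h_j^{-1/2}+\rho\big)\le C\eta_j\qquad(1\le j\le M+1).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

The policy in Theorem~\ref{thm:planned} uses choice (I) and has three phases.
\begin{enumerate}
\item \emph{Nominal phase.} Apply the nominal input up to the physical time $T$.
\item \emph{Graded phase.} Apply the receding deadbeat law on intervals of lengths $h_M,h_{M-1},\dots,h_1$. The lengths $h_j$ with $j\le0$ serve only to define the last gains.
\item \emph{Centering phase.} Remove the bias due to the nonlinear drift with $\nu$ open-loop intervals (Lemma~\ref{lem:center}).
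\end{enumerate}

\begin{rem}\label{rem:dr}
The proof shows that the input on the interval of length $h_j$ has $L^2$ norm at most $C\eta_j$. For polytopic $\cU$, the design therefore also satisfies the two-moment input constraints used in \cite{Pilipovsky}, with a risk proportional to $2^{-j}$ assigned to that interval.
\end{rem}

\subsection{Feedback on the Time Dilation}
A feedback mesh has one more adjustable quantity per interval, and its final time may be random.

\begin{thm}[Feedback meshes]\label{thm:feedback}
\mbox{}
\begin{enumerate}
\item[(a)] In all cases, $\Lambda/\log\frac{2\nu}{2\nu-1}-C\le\Nfb\le\Npl$.
\item[(b)] If $m_*\ge\nu$, then $\Nfb=\Lambda/\log\lambda_\nu+O(1)$.
\item[(c)] If $m=1$ and $\nu=2$, then $\Nfb=\Lambda/\log\frac43+O(1)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:feedback}.
\end{proof}

In (c), the input and the length of one interval together correct position and velocity, through a nonlinear law. The product $\ell_1\ell_2$ in \eqref{eq:balance} then becomes $\ell_1^2$. In (b), all chains share one clock, and some combination of them gains nothing from it.

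%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{EXAMPLE}\label{sec:example}
Take a position $p\in\R^m$, measured from the target, and a velocity $v\in\R^m$, with
\[
\d p=v\,\d t,\qquad \d v=(u-C_Dv|v|)\,\d t+\eps\,(g_0+g_1|v|)\,\d w,\qquad g_0>0,\quad C_D,g_1\ge0 .
\]
For $m=1$ this is the small-noise version of the example in \cite{Pilipovsky}. Assumption~\ref{assum} holds for a rest-to-rest transfer with a box $\cU$ and no state constraint: the nominal input accelerates and then brakes. If the next two intervals have physical lengths $a$ and $b$, the receding deadbeat law is
\[
u=-\frac{2p+(2a+b)\,v}{a\,(a+b)} .
\]
The floor consists of standard deviations of order $\eps^2$ in velocity and $\eps^4$ in position, and $\lambda_2=(1+\sqrt7)/3\approx1.215$. Table~\ref{tab} evaluates the theorems; no simulation is involved. The coefficients of the log-log terms do not depend on the drag, the diffusion gains or the risk levels.

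\begin{table}[htb]
\caption{Intervals needed for fixed $\kappa\ge\kappa_0$ (leading terms, coefficients rounded)}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Mesh & $m=1$ & $m\ge2$\\
\midrule
Planned, uniform $\Delta\tau_k$, $0<\sigma_{\min}\le\sigma_k\le\sigma_{\max}$ & at least $c_\kappa\eps^{-2}$ & at least $c_\kappa\eps^{-2}$\\
Planned, free dilation & $5.13\,\log\log(1/\eps)$ & $5.13\,\log\log(1/\eps)$\\
Feedback & $3.48\,\log\log(1/\eps)$ & $5.13\,\log\log(1/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

The computations in \cite{Pilipovsky} use $0.4\le\sigma_k\le1.6$ for numerical stability, with a target far above the floor. The first row shows that such a box becomes very expensive for tight targets. It can be kept if the normalized partition is itself graded according to \eqref{eq:mesh}.

\section{Conclusion}
We showed that a free mesh reaches the accuracy of continuous-time feedback, up to a constant factor, with a doubly logarithmic number of intervals, and we found the exact leading coefficient. The results are asymptotic, and we did not optimize $\kappa_0$ or the additive constants. They assume an equilibrium target, an initial covariance of order $\eps^2$, and noise entering through the inputs. For feedback meshes with $m_*<\nu$, other than the scalar double integrator, the coefficient is only bracketed by Theorem~\ref{thm:feedback}(a).

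%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\subsection{Proofs of Lemmas~\ref{lem:deadbeat} and~\ref{lem:mesh}}\label{app:lemmas}
\emph{Lemma~\ref{lem:deadbeat}.}
Let $0=s_0<\dots<s_k$ be the nodes, and set $v_0=v_{k+1}=0$. The left side of \eqref{eq:moment} equals $\sum_{i=0}^k(v_i-v_{i+1})P(s_i)$. The polynomials $P_i(s)=\prod_{l\ne i}(s-s_l)$, $1\le i\le k$, form a basis together with the constant $1$. Hence \eqref{eq:moment} is equivalent to
\[
v_i-v_{i+1}=\langle y,P_i\rangle/P_i(s_i),\qquad 1\le i\le k,
\]
which has a unique solution. All roots lie in $[0,kh]$, so $|\langle y,P_i\rangle|\le Ch^k|D_h^{-1}y|$. We have $s_i-s_l\ge\ell_{l+1}$ for $l<i$ and $s_l-s_i\ge\ell_l$ for $l>i$, so $|P_i(s_i)|\ge\ell_1\cdots\ell_k$. This bounds the $v_i$. Finally, $y_i$ is steered to zero within time $k\ell_i$, so $|D_{\ell_i}^{-1}y_i|\le C\max_l|v_l|$. \hfill$\blacksquare$

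\emph{Lemma~\ref{lem:mesh}.}
Since $\lambda\le2$, we have $h_1\le4\eps^{-3\gamma}$, so $M\ge1$. The sequence $b_j$ is multiplied by $\lambda$ at each step until $(\lambda-1)b_j\ge\gamma\log(1/\eps)$. This takes at most $\Lambda/\log\lambda+C$ steps. After at most $2/\gamma+1$ further steps, $b_j$ exceeds $2\log(1/\eps)$. This bounds $M$.

Next, $b_{j-d}\ge\lambda^{-d}b_j$, and each increment of $b$ is at most $\gamma\log(1/\eps)$. Therefore
\[
\sum_r(b_j-b_{j-d_r})\le\min\{b_j/2,\ \nu^2\gamma\log(1/\eps)\},
\qquad G_j\le C\min\{e^{b_j/2},\eps^{-\alpha/4}\}.
\]
The first entry gives $G_jh_j^{-1/2}\le C\eta_j$, and the second gives $G_j\rho\le C\eps^{\alpha/4}$. Since $2^M$ is at most a power of $\log(1/\eps)$, we have $\eta_j\ge2^{-M-1}\eps^{\alpha/8}\ge\eps^{\alpha/4}$. \hfill$\blacksquare$

\subsection{Auxiliary lemmas}
Assumption~\ref{assum}(i), It\^o's formula and Gronwall's inequality give the standard bound
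\begin{equation}\label{eq:apriori}
\big\|\sup\nolimits_J|x|\big\|_p\le C_p\big(1+\|x_{s'}\|_p+\|\bar u\|_p\big),\qquad p\ge2 .
\end{equation}
Here $J$ starts at $s'$ and has bounded physical length, and $|u|\le\bar u$ on $J$ with $\bar u$ known at $s'$.

For $0<\varrho\le1$, define $\chi_s=\mathbf 1\{|x_s|\le\varrho,\ u_s\in\cU\}$ and $Q_s=\int_0^s\chi\,g\,\d w$.

\begin{lem}[Localization]\label{lem:local}
Almost surely on the event that the input stays in $\cU$, every interval $J=[s',s_f]$ satisfies
\[
\min\{\varrho,\ \sup\nolimits_J|x|\}\le|x_{s_f}|+C\eps^2\big(|J|+\osc_JQ\big).
\]
\end{lem}
\begin{proof}
We may assume that the left side exceeds $|x_{s_f}|$. Let $s^*$ be the last time in $J$ at which $|x|$ equals the left side. Then $\chi=1$ on $[s^*,s_f)$. A continuous local martingale is constant on every interval where its quadratic variation is constant \cite[Ch.~IV, \S1]{RevuzYor}. Hence $Q$ and $\int g\,\d w$ have the same increments on $[s^*,s_f]$. Now integrate $\d x=\eps^2[(Ax+Bf)\,\d s+Bg\,\d w]$ over this interval, on which $Ax+Bf$ is bounded.
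\end{proof}

\begin{lem}[Centering]\label{lem:center}
Suppose that at some stopping time $\|z\|_2\le K$, where $1\le K\le1/\eps$, and that $\|x\|_p\le C_p$ for all $p$. Then $\nu$ further intervals of length $h=CK$, with suitable deterministic inputs in $\cU$, yield $\E z=0$ and $\|z\|_2\le CK^\nu$. On their union $J$, we have $\|\sup_J|x|\|_p=o(1)$ for each $p$.
\end{lem}
\begin{proof}
Let $v$ collect the $\nu$ inputs, and let $z^+$ be the final state. By \eqref{eq:step},
\[
D_h^{-1}z^+=e^{\nu A}D_h^{-1}z+\Gamma v+D_h^{-1}\xi(J).
\]
The matrix $\Gamma$ does not depend on $h$, and it is onto by Lemma~\ref{lem:deadbeat}. Fix a right inverse $\Gamma^+$ and $r_0>0$ such that $v=\Gamma^+y$ lies in $\cU^\nu$ whenever $|y|\le r_0$. Choose the constant in $h=CK$ so that the first term has $L^2$ norm at most $r_0/2$.

The physical length of $J$ is $O(\eps)$, and $\|x\|_2\le\eps$ at its start. By \eqref{eq:apriori}, all moments of $\sup_J|x|$, $\sup_J|f|$ and $\sup_J|g|$ are bounded. Thus $\|\sup_J|x|\|_2=O(\eps)$, and interpolation gives $o(1)$ in each $L^p$, uniformly in $y$. Since $f(0,u)=u$, it follows that $\E D_h^{-1}\xi(J)=o(1)$ and $\|D_h^{-1}\xi(J)\|_2\le C$.

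The map $F(y)=\E D_h^{-1}z^+$ is continuous, because $z^+$ is continuous in probability in $y$ and bounded in $L^2$. It satisfies $|y-F(y)|\le r_0$ on the ball $|y|\le r_0$. Brouwer's theorem, applied to $y\mapsto y-F(y)$, gives a zero of $F$. Finally, $\|D_h^{-1}z^+\|_2\le C$ gives $\|z^+\|_2\le Ch^\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}\label{app:floor}
Take $\varrho=\eps$ and $J=[\max\{s_f-\delta,0\},s_f]$, with $\delta\le1$ chosen below. We have $\P(|x_{s_f}|>\eps/2)\le4n\eps$ and $\E\osc_JQ\le C$. By Lemma~\ref{lem:local}, $\chi=1$ on $J$ with probability at least $\frac12-o(1)\ge\frac14$. Since $\P(|x_0|\le\eps)=o(1)$, it follows that $s_f>\delta$.

Let $W=\int_0^\delta e^{As}BB^\intercal e^{A^\intercal s}\,\d s\succ0$. Fix $\theta$ with $\theta^\intercal W\theta=1$, and put $\pi_s=B^\intercal e^{A^\intercal(s_f-s)}\theta$, so that $\int_J|\pi|^2=1$. On $J$, define the martingale
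\[
X_s=\theta^\intercal e^{A\delta}z_{s_f-\delta}+\int_{s_f-\delta}^s\pi^\intercal\big[\chi\,g(x,u)+(1-\chi)\,g(0,0)\big]\,\d w .
\]
By Assumption~\ref{assum}(ii), $\d\langle X\rangle_s=\varsigma_s|\pi_s|^2\,\d s$ with $0<c_1\le\varsigma_s\le c_2$. We use a Gaussian barrier, a standard device for small-ball estimates of controlled martingales (cf.~\cite{Armstrong}). For $r_0>0$, let
\[
\tau_s=r_0^2+\int_s^{s_f}|\pi|^2,\qquad V_s=\tau_s^{-c_1/(2c_2)}\exp\Big(-\frac{X_s^2}{2c_2\tau_s}\Big).
\]
The process $V$ is bounded and starts below $1$. Its drift is
\[
|\pi|^2V\Big[\frac{c_1-\varsigma}{2c_2\tau}+\frac{(\varsigma-c_2)X^2}{2c_2^2\tau^2}\Big]\le0 .
\]
Hence $\P(|X_{s_f}|\le r_0)\le e^{1/(2c_2)}r_0^{c_1/c_2}$. Fix $r_0$ so that this is at most $\frac18$.

When $\chi=1$ on $J$, we have $|\theta^\intercal z_{s_f}-X_{s_f}|\le C\int_J|\pi|\le C\sqrt\delta$. Fix $\delta$ so that this is at most $r_0/2$. Then $|\theta^\intercal z_{s_f}|\ge r_0/2$ with probability at least $\frac18$. Since $\theta$ was arbitrary, $\Cov(z_{s_f})\succeq r_0^2W/32\succeq cI$. \hfill$\blacksquare$

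\subsection{Lower bounds in Theorems~\ref{thm:planned} and~\ref{thm:feedback}}\label{app:lower}
Fix an $N$-interval policy satisfying \eqref{eq:cc}--\eqref{eq:term}. Use choice (I) if its mesh is planned or if $m_*\ge\nu$. For Theorem~\ref{thm:feedback}(a), use choice (II). Number the intervals \emph{backward}: interval $j$ has length $\ell_j$ and input $u^{(j)}$, and leads from $z^{(j)}$ to $z^{(j-1)}$, where $z^{(0)}=z_{s_f}$. We split according to the first $j$ at which $\ell_j$ exceeds a deterministic threshold. A similar split is used for adaptive batches in \cite{Gao}.

\emph{Step 1 (thresholds).}
For $j\ge1-\nu$, let
\[
\beta_j=\beta\lambda^j-2j-2\nu(\nu+1),\qquad L_j=\kappa^{\beta_j}.
\]
Here $\beta$ depends only on $\nu$, and is so large that $\beta_j\ge2$ and $\beta_{j+1}-\beta_j\ge4|j|+2$ for all these $j$. In particular, $L_j\ge\kappa^2$ and $L_{j+1}\ge2L_j$. For $j\ge0$, the equation for $\lambda$ gives
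\[
(\nu-\tfrac12)\beta_{j+1}-\sum_r\beta_{j+1-d_r}=j+1+\nu(\nu+1)-2\sum_rd_r\ge j+1 .
\]
Also $(\nu-\frac12)(\beta_{j+1}-\beta_j)\ge2j+1$. Consequently,
\begin{equation}\label{eq:width}
W_j\coloneqq\prod_{r=1}^\nu L_{j+1-d_r}+\kappa^jL_j^{\nu-1/2}\le2\kappa^{-j-1}L_{j+1}^{\nu-1/2}.
\end{equation}
Steps 2--4 prove the following.

\emph{Claim. Let $1\le k\le N$ and $L_k^\nu\le\eps^{-1/2}$. Then, with positive probability, $|x_0|>\eps$, $\ell_j\le L_j$ for all $j\le k$, and $|x|<\eps$ throughout the last $k$ intervals.}

\emph{Step 2 (a good event).}
Take $\varrho=\eps$. For $j\le k$, let $J_j=[s_j',s_j'']$ be the final part of interval $j$, of length $\min\{\ell_j,L_j\}$. Both endpoints are known at the start of interval $j$. Define
\begin{align*}
\zeta_j&=\mathbf 1\{u^{(j)}\in\cU\}\int_{J_j}e^{A(s_j''-s)}Bg(0,u^{(j)})\,\d w,\\
e_j&=\int_{J_j}\chi\,e^{A(s_j''-s)}B\big[(f(x,u)-u)\,\d s+(g(x,u)-g(0,u))\,\d w\big].
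\end{align*}
When $\chi=1$ on $J_j$, we have $\xi(J_j)=\zeta_j+e_j$. By \eqref{eq:bdg} and Doob's inequality,
\[
\|D_{L_j}^{-1}\zeta_j\|_2\le CL_j^{-1/2},\qquad \|e_j\|_2\le C\eps L_j^\nu,\qquad \|\osc_{J_j}Q\|_2\le CL_j^{1/2}.
\]
Let $\cG$ be the event that the input stays in $\cU$, $|x_0|>\eps$, $|z^{(0)}|\le\kappa$, and
\[
|D_{L_j}^{-1}\zeta_j|\le\kappa^jL_j^{-1/2}\ \ (j\le k),\qquad
\sum_{j\le k}|e_j|\le1,\qquad \sum_{j\le k}\osc_{J_j}Q\le\eps^{-1/2}.
\]
Since $\E|z^{(0)}|^2\le n\kappa$, Markov's inequality gives $\P(\cG)\ge\frac12-C/\kappa-o(1)\ge\frac14$. Partition $\cG$ into
\[
\cG_j=\cG\cap\{\ell_i\le L_i\ \text{for }i\le j,\ \ \ell_{j+1}>L_{j+1}\},\qquad 0\le j<k,
\]
and the remainder $\cG_k$, on which $\ell_i\le L_i$ for all $i\le k$.

On $\cG_j$, the sets $J_i$ with $i\le\min\{j+1,k\}$ join into one interval that ends at $s_f$ and has length at most $2L_k$. As $\kappa\le L_k\le\eps^{-1/2}$, the right side of Lemma~\ref{lem:local} is $O(\eps^{3/2})$. Hence $|x|<\eps$ and $\chi=1$ on that interval. It remains to show that $\P(\cG_k)>0$.

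\emph{Step 3 (the recoverable states form a thin set).}
Fix $j<k$. Let $\hat z$ be the right side of \eqref{eq:step} for $J_{j+1}$, with $\xi(J_{j+1})$ replaced by $\zeta_{j+1}$. On $\cG_j$ we have $\hat z=z^{(j)}-e_{j+1}$. Work on this event, and measure time from the end of interval $j+1$. The remaining time is $S\le2L_j$. Solving \eqref{eq:step} backward gives $\hat z=y+\omega$, where
\[
y=-\int_0^Se^{-As}Bu_s\,\d s,\qquad
\omega=e^{-AS}z^{(0)}-\sum_{i=1}^je^{-As_i''}(\zeta_i+e_i)-e_{j+1}.
\]
Here $|D_{L_j}^{-1}z^{(0)}|\le\kappa/L_j\le L_j^{-1/2}$ and $|D_{L_j}^{-1}\zeta_i|\le(L_i/L_j)\kappa^iL_i^{-1/2}\le\kappa^iL_j^{-1/2}$. Therefore $|D_{L_j}^{-1}\omega|\le C\kappa^jL_j^{-1/2}$.

Keep only the chains of length $\nu$, so that $\hat z_{[r]}$ and $\langle\hat z,P\rangle$ are vectors in $\R^{m_*}$. Let $P$ be the monic polynomial of degree $\nu$ whose roots are the start times of the intervals $j+1-d_r$, $1\le r\le\nu$. An interval with index at most zero is deemed to start at $S$.

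The smallest root is $0$. Between consecutive roots the input is constant, so these stretches contribute nothing to $\int P'u$. Beyond the largest root, $P$ increases from zero. Thus \eqref{eq:moment} gives
\[
|\langle y,P\rangle|\le CP(S)\le C\prod_rL_{j+1-d_r}.
\]
The roots lie in $[0,2L_j]$, so $|\langle\omega,P\rangle|\le CL_j^\nu|D_{L_j}^{-1}\omega|$. Altogether,
\begin{equation}\label{eq:slab}
\Big|(-1)^\nu\nu!\,\hat z_{[\nu]}+\sum_{r<\nu}(-1)^rP^{(r)}(0)\,\hat z_{[r]}\Big|\le CW_j\qquad\text{on }\cG_j .
\end{equation}
The polynomial $P$ is deterministic if the mesh is planned. It is also deterministic under choice (II), where $P(s)=s^\nu$. In the remaining case $m_*\ge\nu$, and $P$ may depend on future noise. There we choose a unit vector $\theta\in\R^{m_*}$ orthogonal to $\hat z_{[1]},\dots,\hat z_{[\nu-1]}$, as a Borel function of these vectors. Then \eqref{eq:slab} gives $|\theta^\intercal\hat z_{[\nu]}|\le CW_j$, whatever $P$ is.

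In every case, therefore, $\cG_j$ forces $\hat z_{[\nu]}$ into a slab of width $CW_j$ that is determined by $\hat z_{[1]},\dots,\hat z_{[\nu-1]}$.

\emph{Step 4 (the noise misses the slab).}
Condition on the past at the start of $J_{j+1}$. The event $\{\ell_{j+1}>L_{j+1},\ u^{(j+1)}\in\cU\}$ contains $\cG_j$ and is known at that time. On it, $\hat z$ is conditionally Gaussian. With $L=L_{j+1}$, its covariance dominates
\[
\frac cL\,D_L\Big(\int_0^1e^{As}BB^\intercal e^{A^\intercal s}\,\d s\Big)D_L\succeq\frac cL\,D_L^2 .
\]
Schur complements preserve the semidefinite order. So, given also $\hat z_{[1]},\dots,\hat z_{[\nu-1]}$, the vector $\hat z_{[\nu]}$ is Gaussian with covariance at least $cL^{2\nu-1}I$. By Step 3 and \eqref{eq:width},
\[
\P(\cG_j)\le CW_j/L^{\nu-1/2}\le C\kappa^{-j-1}.
\]
For large $\kappa_0$, the sum over $j<k$ is less than $\frac14$. Hence $\P(\cG_k)>0$, which proves the Claim.

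\emph{Step 5 (counting).}
We have $N\ge1$, because $\mu_i\ne0$. For $k=N$ the event in the Claim is empty, so $L_N^\nu>\eps^{-1/2}$. This implies $\nu\beta\lambda^N\log\kappa>\frac12\log(1/\eps)$, that is,
\[
N>\frac{\Lambda-\log(2\nu\beta)}{\log\lambda}.
\]
This proves all the log-log lower bounds.

For the last assertion of Theorem~\ref{thm:planned}, fix $\kappa$ and take $k=1$. The mesh is deterministic, so the Claim gives $\ell_1\le L_1$, and therefore $t_f\le NRL_1\eps^2$. Now apply Lemma~\ref{lem:local} with $J=[0,s_f]$ and $\varrho=\min\{1,|\mu_i|/2\}$. Taking expectations gives $\varrho/4\le C(\eps^2\sqrt\kappa+t_f+\eps\sqrt{t_f})$. Hence $t_f\ge c$, and $N\ge c/(RL_1\eps^2)$. \hfill$\blacksquare$

\subsection{Upper bound in Theorem~\ref{thm:planned}}\label{app:upper}
\emph{Step 1 (nominal phase).}
Let $E_0$ be the event that $x$ stays within $\eps^{1/2}$ of the nominal path up to the physical time $T$. Stop the process when the deviation reaches $1$. Gronwall's inequality bounds the stopped deviation by $C|x_0-\mu_i|$ plus $C\eps$ times the supremum of a martingale with bounded quadratic variation. The exponential martingale inequality then gives $\P(E_0^c)\le Ce^{-c/\eps}$. Since $\eps^2h_{M+1}>\eps^\alpha$, the scaled state $z^{\rm in}$ at the end of this phase satisfies
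\begin{equation}\label{eq:entry}
|D_{h_{M+1}}^{-1}z^{\rm in}|\le\eps^{1/2-\nu\alpha}\le\rho\qquad\text{on }E_0 .
\end{equation}

\emph{Step 2 (graded phase with stopped remainders).}
Let $\vartheta$ be the infimum of the times in this phase at which $|f(x,u)-u|+|g(x,u)-g(0,u)|>\rho$. Let $\phi$ and $\psi$ equal these two differences before $\vartheta$, and zero from then on. Let $\tilde z$ start from $z^{\rm in}\mathbf 1_{E_0}$ and solve
\[
\d\tilde z=\big(A\tilde z+B(\tilde u+\phi)\big)\,\d s+B\big(g(0,\tilde u)+\psi\big)\,\d w,
\]
where $\tilde u$ is the receding deadbeat law applied to $\tilde z$. On $E_0$, the pairs $(\tilde z,\tilde u)$ and $(z,u)$ agree up to and including time $\vartheta$.

Let $\tilde z^{(j)}$, $\tilde u^{(j)}$ and $\xi_j$ be the initial state, the input and the disturbance of this system on the interval of length $h_j$. The state at the end of the phase is $\tilde z^{(0)}$, and $\tilde u^{(0)}$ is the input that the law would apply next. Regard the initial state as a disturbance $\xi_{M+1}=\tilde z^{(M)}$. Put $Y_{M+1}=0$ and
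\[
Y_j=|\tilde u^{(j)}|+|D_{h_j}^{-1}\tilde z^{(j)}|,\qquad 0\le j\le M .
\]
By superposition and Lemma~\ref{lem:deadbeat}, $Y_j\le C\sum_iG_i|D_{h_i}^{-1}\xi_i|$, where the sum is over $j<i\le\min\{j+\nu,M+1\}$. Shorter chains obey the same bound, since every factor of $G_i$ is at least one. Now \eqref{eq:bdg}, \eqref{eq:entry} and Lemma~\ref{lem:mesh} give
\[
\|Y_j\|_p\le C\sqrt p\sum_i\eta_i\big(1+\|Y_i\|_p\big),\qquad p\ge2 .
\]
We have $\sum_{i>j}\eta_i\le\eta_j\le H^{-1/2}$. For large $\kappa_0$, downward induction on $j$ therefore yields
\begin{equation}\label{eq:Y}
\|Y_j\|_2\le C\eta_j\le1,\qquad 1+\|Y_j\|_p\le(C\sqrt p)^{M+1-j}.
\end{equation}

\emph{Step 3 (removing the stopping).}
Let $Z$ be the largest value of $|\tilde u^{(j)}|+|D_{h_j}^{-1}\tilde z_s|$, over $1\le j\le M$ and over $s$ in the interval of length $h_j$. By \eqref{eq:Y} and the maximal form of \eqref{eq:bdg}, $\|Z\|_p\le M(C\sqrt p)^{M+1}$. Take $p=\log(1/\eps)$. Since $M=O(\log\log(1/\eps))$, this bound is at most $\eps^{-\gamma/2}$. By Markov's inequality, the event $E=E_0\cap\{Z\le\eps^{-\gamma}\}$ satisfies
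\begin{equation}\label{eq:bad}
\P(E^c)\le\exp\big(-c\log^2(1/\eps)\big).
\end{equation}
On $E$ we have $|D_{\eps^2}\tilde z|\le\eps^{\alpha-\gamma}$ and $|\tilde u|\le\eps^{-\gamma}$. If $\vartheta$ occurred on $E$, the two remainders at that time would sum to at most $C\eps^{\alpha-(q+1)\gamma}<\rho$. By right continuity they sum to at least $\rho$, a contradiction. So $(z,u)=(\tilde z,\tilde u)$ throughout the phase on $E$.

Off $E$ a crude bound suffices. Lemma~\ref{lem:deadbeat} gives $|u|\le C\eps^{-4\nu}|x|$ at each node. Iterating \eqref{eq:apriori} bounds the $L^p$ norms of $x$, $z$ and $u$ at all nodes by $\eps^{-C_pM}$. By \eqref{eq:bad} and the Cauchy--Schwarz inequality, the contribution of $E^c$ to any fixed moment is smaller than every power of $\eps$.

\emph{Step 4 (constraints).}
By Step 3 and \eqref{eq:Y}, the true inputs satisfy $\|u^{(j)}\|_2\le C\eta_j$. The probability that one of them leaves $\cU$ is at most $C\sum_j\eta_j^2\le C/H\le\Delta_u$. At the end of the graded phase, $\|z\|_2\le2h_0^\nu=2H^{2\nu}$ and $\|x\|_p\le C_p$. Lemma~\ref{lem:center} now yields $\E z_{s_f}=0$ and
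\[
\|z_{s_f}\|_2\le CH^{2\nu^2}\le C\kappa^{1/8}\le\sqrt\kappa,
\]
which implies \eqref{eq:term}. With probability $1-o(1)$, the state stays within $o(1)$ of the nominal path until $T$, and within $o(1)$ of the origin afterward. Hence the state constraint holds too. The policy has $M+O(1)$ intervals, and $t_f=T+O(\eps^\alpha)$. \hfill$\blacksquare$

\subsection{Upper bound in Theorem~\ref{thm:feedback}(c)}\label{app:feedback}
Use \eqref{eq:mesh} with choice (II), so that $\lambda=\frac43$ and $G_j=(h_j/h_{j-1})^2$. Write states as (velocity, position). Fix $\bar u>0$ with $[-2\bar u,2\bar u]\subset\cU$. Define waypoints on a braking parabola by
\[
y_j=\bar u\,(-h_j,\ h_j^2/2),\qquad 0\le j\le M .
\]

\emph{Step 1 (the policy).}
After the nominal phase, apply $\bar u$ and then $-2\bar u$, each for a time $h_M$. For the undisturbed double integrator, this leads from $0$ to $y_M$.

Suppose that the policy has just aimed at $y_j$ and arrived at $z$. If $j=0$, or if $|D_{h_j}^{-1}(z-y_j)|>\delta$, it passes to the centering phase; unused intervals have length zero. Otherwise it aims at $y'=y_{j-1}$, with the length and input
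\[
\ell=\frac{2\,(y'_{[2]}-z_{[2]})}{z_{[1]}+y'_{[1]}},\qquad u=\frac{y'_{[1]}-z_{[1]}}{\ell}.
\]
These lead the undisturbed double integrator from $z$ exactly to $y'$. At $z=y_j$ they equal $h_j-h_{j-1}$ and $\bar u$. The quantities $\ell/h_j$ and $u$ are continuous functions of $D_{h_j}^{-1}z$ near $\bar u(-1,\frac12)$ and of $h_{j-1}/h_j\in[0,\frac14]$. We can therefore fix $\delta>0$ so that always $h_j/2\le\ell\le2h_j$ and $|u|\le2\bar u$.

\emph{Step 2 (misses).}
The input stays in $\cU$, and the waypoint phase has physical length $O(\eps^\alpha)$. By \eqref{eq:apriori}, all moments of $x$ are bounded. Let $E$ be the part of $E_0$ on which $|x|\le C\eps^\alpha$ throughout the phase. Stopping at $|x|=1$ and using the exponential martingale inequality, we obtain $\P(E^c)\le Ce^{-c/\eps}$. On $E$ we have $|f-u|\le\rho$ and $|g|\le C$. So the disturbances agree on $E$ with those obtained by truncating the integrands at these levels.

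Let $R_j=|D_{h_j}^{-1}(z-y_j)|$ be the miss at $y_j$. Set it to zero off $E$, or if $y_j$ is never aimed at. For $j<M$, the vector $z-y_j$ is the disturbance $\xi$ of the preceding interval, so $R_j\le G_{j+1}|D_{h_{j+1}}^{-1}\xi|$. For $j=M$, it is the disturbance of the two initial intervals plus $e^{2Ah_M}z^{\rm in}$. By \eqref{eq:entry}, the latter contributes at most $CG_{M+1}\rho$. In both cases, \eqref{eq:bdg} and Lemma~\ref{lem:mesh} give $\|R_j\|_p\le C\sqrt p\,\eta_j$ for $p\ge2$. Markov's inequality with $p=c/\eta_j^2$ yields
\[
\P(R_j>\delta)\le\exp(-c\,4^jH).
\]

\emph{Step 3 (terminal moments).}
If $E$ holds and the phase ends at waypoint $j$, then $|z|\le Ch_j^2(1+R_j)$. Since $h_j\le4^jH^{1+(4/3)^j}$, the state at the end of the phase satisfies
\[
\|z\|_2\le Ch_0^2+C\sum_{j\ge1}h_j^2\exp(-c\,4^jH)+o(1)\le CH^4
\]
for large $\kappa_0$. Lemma~\ref{lem:center} gives $\E z_{s_f}=0$ and $\|z_{s_f}\|_2\le CH^8\le\sqrt\kappa$. The state constraint holds as in Appendix~\ref{app:upper}. The number of intervals is $M+O(1)\le\Lambda/\log\frac43+C$. \hfill$\blacksquare$

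%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
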